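\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Discrepancy bounds for Markov chain quasi-Monte Carlo\\
with several starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain which is driven by a well chosen deterministic sequence can have
much smaller discrepancy than one driven by random numbers. We ask whether this
remains true if the same driver sequence has to serve two starting points. In
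general it does not, even for an analytic update function on the circle whose
chain mixes in one step. More precisely, consider uniformly ergodic chains in
$\R^d$ with mixing time at most $\tau$, run for $n$ steps from $k\ge2$ starting
points. We prove that in the worst case the best common driver sequence has
star-discrepancy $\min\{1,\sqrt{\tau(d+\log k)/n}\}$, up to absolute constants.
Random driver sequences attain this order. We also construct a single update
function for which every starting point admits discrepancy $1/(2n)$, whereas for
almost every pair of starting points and all large $n$ no driver sequence gets
below $1/(\sqrt n\log n)$.
\end{abstract}

\noindent{\small\emph{AMS subject classifications:} Primary 60J22, 65C40;
secondary 11K38, 65C05.\\
\emph{Keywords:} Markov chain quasi-Monte Carlo, uniform ergodicity,
star-discrepancy, lower bounds, balancing games.}

\section{Introduction}

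A Markov chain Monte Carlo algorithm approximates a probability measure $\pi$ on
a set $G\subseteq\R^d$ by the empirical distribution of a chain
$X_i=\varphi(X_{i-1};U_i)$. Here $\varphi$ is an update function and the $U_i$
are independent and uniformly distributed in $[0,1]^s$. In Markov chain
quasi-Monte Carlo one feeds a deterministic driver sequence $u_1,\dots,u_n$ into
$\varphi$ instead, in the hope of an error smaller than $n^{-1/2}$. Owen and
Tribble \cite{OT} give numerical evidence for such gains. Chen, Dick and Owen
\cite{CDO} prove consistency on continuous state spaces when chains with common
inputs merge or contract.

Dick, Rudolf and Zhu \cite{DRZ} replace this assumption by uniform ergodicity.
They show that for each starting point there is a driver sequence with
star-discrepancy of order $n^{-1/2}(\log n)^{1/2}$. Using spherical caps in
growing dimension, they also show that the exponent $-1/2$ is optimal if
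arbitrary test sets are allowed. For anchored boxes in a fixed dimension one can
do much better. Dick and Rudolf \cite{DR} obtain the order
$n^{-1}(\log n)^{(3d+1)/2}$, provided that every state can be reached from every
other state in one step.

In both results the driver sequence is used for one trajectory. However, chains
are often run from several starting points with common inputs, for instance to
diagnose convergence \cite{Jo}, and one would hope that a good driver sequence
stays good when the starting point is changed. We therefore ask how small the
discrepancy can be if \emph{one driver sequence has to serve $k$ starting
points}. The sequence may depend on the update function, on $n$ and on all $k$
points. We are not aware of earlier work on this question. By a union bound, the
argument of \cite{DRZ} extends to any finite $k$. We show that the faster rate of
\cite{DR} fails already for $k=2$.

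Our first example is the update function $\varphi(x;u)=T(x)+u \bmod 1$, where $T$
is a M\"obius map of the circle at distance of order $n^{-1/2}$ from the
identity. With random inputs it produces independent uniform samples, and for one
starting point the optimal discrepancy is $1/(2n)$. For any two starting points
$x,y$ and any driver sequence, one of the two chains has discrepancy at least
$|\sin\pi(x-y)|/(90\sqrt n)$ (Theorem~\ref{thm:moebius}). By combining infinitely
many such maps we obtain an update function which does not depend on $n$ and for
which the exponent $-1/2$ is optimal for almost all pairs of starting points
(Theorem~\ref{thm:fixed}).

We then determine the worst case over all uniformly ergodic chains. For mixing
time at most $\tau$ and every $k\ge2$, the discrepancy of the best common driver
sequence is
\[
 \min\left\{1,\sqrt{\frac{\tau\,(d+\log k)}{n}}\right\}
\]
up to absolute constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The
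upper bound is attained by random driver sequences. Hence, as soon as there are
two starting points, random numbers are optimal in $n$, $d$, $\tau$ and $k$
simultaneously.

The lower bound holds with $\pi$ the uniform distribution on the unit cube. For
$\tau=1$ and $k=2$ it has the order $\sqrt{d/n}$ of the upper bound of Heinrich,
Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW} for a single point set. Dick
\cite{Di} recently showed that the exponent of $n$ in their bound cannot be
improved while keeping a polynomial dependence on $d$. For a single point set
such a statement requires $d$ to grow with $n$. With two starting points the
order $\sqrt{d/n}$ is sharp for all $n\ge d$, including $d=1$.

The new part of this paper consists of the lower bounds. The first one uses the
fact that randomly rotated M\"obius maps contract, which goes back to Furstenberg
\cite{Fu}. Chains built from such maps also serve as models for circular data
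\cite{Ka}. The second one adapts the strategy of perpendicular moves in Spencer's
balancing games \cite{Sp}, and shows how to store such a strategy in a pair of
starting points. The upper bound is proved with standard tools, see
\cite{Je,KW,Pa} for closely related inequalities. Compared with \cite{DRZ} it has
no factor $(\log n)^{1/2}$ and involves only the square root of the mixing time.

A limitation of our lower bounds is that they concern update functions
constructed for the purpose. They do not exclude faster rates for particular
samplers, for instance those whose copies merge quickly. Further, the update
functions in Theorems~\ref{thm:moebius} and~\ref{thm:lower} are adapted to the
length of the run. The one in Theorem~\ref{thm:fixed} is not, but it is only
measurable and the bound loses a slowly growing factor. We do not know whether
this loss is necessary, or what the best rate is for a fixed smooth update
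function.

The paper is organized as follows. Section~\ref{sec:back} contains the notation.
Section~\ref{sec:two} treats two starting points in dimension one. In
Section~\ref{sec:main} we prove the matching upper and lower bounds. Two
technical proofs are given in the appendix.

\section{Background and notation}\label{sec:back}

We work in the setting of \cite{DRZ}. Lebesgue measure is denoted by $\lambda$,
and $\log$ is the natural logarithm.

\subsection{Discrepancy}

Let $G\subseteq\R^d$ be a Borel set and $\pi$ a probability measure on $G$. The
test sets are the anchored boxes,
$\mathscr A=\{G\cap\prod_{j=1}^d(-\infty,z_j): z_j\in[-\infty,\infty]\}$. The
star-discrepancy of $P_n=(x_1,\dots,x_n)\in G^n$ is
\[
 D^*_\pi(P_n)=\sup_{A\in\mathscr A}
 \Bigl|\frac1n\sum_{i=1}^n1_{x_i\in A}-\pi(A)\Bigr|.
\]
The supremum may be restricted to boxes with rational corners, so $D^*_\pi$ is
measurable.

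We use Koksma's inequality in the following form. Let $a_1,\dots,a_m\in[0,1)$,
$m\ge0$, and let $w,E\ge0$ be real numbers such that
\begin{equation}\label{eq:count}
 \bigl|\#\{i:a_i<t\}-wt\bigr|\le E\qquad\text{for all }t\in[0,1].
\end{equation}
For $f\in C^1[0,1]$, inserting $f(x)=f(1)-\int_0^11_{x<t}f'(t)\,\rd t$ gives
\begin{equation}\label{eq:koksma}
 \Bigl|\sum_{i=1}^mf(a_i)-w\int_0^1f(t)\,\rd t\Bigr|
 \le E\,\Bigl(|f(1)|+\int_0^1|f'(t)|\,\rd t\Bigr).
\end{equation}

\subsection{Markov chains}

Let $K$ be a transition kernel on $G$ with stationary distribution $\pi$. A
measurable map $\varphi\colon G\times[0,1]^s\to G$ is an \emph{update function}
for $K$ if, for every $x\in G$ and uniformly distributed $U$, the point
$\varphi(x;U)$ has distribution $K(x,\cdot)$. The case $K(x,\cdot)=\pi$ is called
\emph{direct simulation}. We write
$\|\mu-\nu\|_{\rm tv}=\sup_B|\mu(B)-\nu(B)|$, with the supremum over all Borel
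sets.

\begin{definition}[Mixing time]
The kernel $K$ has mixing time at most $\tau\in\NN$ if
$\|K^\tau(x,\cdot)-\pi\|_{\rm tv}\le1/4$ for all $x\in G$.
\end{definition}

\begin{remark}\label{rem:alpha}
In \cite{DRZ}, $K$ is called uniformly ergodic with $(\alpha,M)$ if
$\|K^j(x,\cdot)-\pi\|_{\rm tv}\le M\alpha^j$ for all $x$ and $j$. For $M\ge1$
such a kernel has mixing time at most $\lceil\log(4M)/(1-\alpha)\rceil$.
Conversely, if the mixing time is at most $\tau$, then $K^\tau$ contracts total
variation distances by the factor $1/2$, so $K$ is uniformly ergodic with
$(2^{-1/\tau},2)$.
\end{remark}

For a driver sequence $\mathcal U_n=(u_1,\dots,u_n)\in[0,1]^{ns}$ and $x\in G$
let $P_n(x;\mathcal U_n)=(x_1,\dots,x_n)$, where $x_0=x$ and
$x_i=\varphi(x_{i-1};u_i)$.

\begin{definition}[Optimal common discrepancy]
For a nonempty finite set $S\subseteq G$ of starting points let
\[
 D_n(\varphi,S)=\inf_{\mathcal U_n\in[0,1]^{ns}}\;\max_{x\in S}\;
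 D^*_\pi\bigl(P_n(x;\mathcal U_n)\bigr).
\]
\end{definition}

If $\varphi(x;\cdot)$ maps onto $G$ for every $x$, then every sequence in $G^n$
can be produced from any single starting point. In that case $D_n(\varphi,\{x\})$
is the minimal discrepancy of $n$ points. For the uniform distribution on $[0,1)$
this minimum is $1/(2n)$.

\section{On driver sequences for two starting points}\label{sec:two}

In this section $G=[0,1)$, $s=1$ and $K(x,\cdot)=\lambda$. The letter $\pi$
denotes the usual constant.

\subsection{A M\"obius update function}

For $0<r\le1/2$ and $x\in\R$ let
\[
 T_r(x)=x+F_r(x),\qquad
 F_r(x)=\frac1\pi\arctan\frac{r\sin2\pi x}{1-r\cos2\pi x}.
\]
With $z=e^{2\pi \mathrm ix}$ we have $e^{2\pi \mathrm iT_r(x)}=(z-r)/(1-rz)$ and
\[
 T_r'(x)=\frac{1-r^2}{|1-rz|^2}=1+2\sum_{l\ge1}r^l\cos2\pi lx .
\]
Put $h_r=\log T_r'$. The identity
$\frac{z-r}{1-rz}-\frac{z'-r}{1-rz'}=\frac{(1-r^2)(z-z')}{(1-rz)(1-rz')}$ gives
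\begin{equation}\label{eq:chord}
 \bigl|\sin\pi(T_r(b)-T_r(a))\bigr|=e^{(h_r(a)+h_r(b))/2}\,|\sin\pi(b-a)|.
\end{equation}
Since $\log|1-rz|$ has mean zero on the unit circle,
\begin{equation}\label{eq:mean}
 \int_0^1h_r(x)\,\rd x=\log(1-r^2)\le-r^2 .
\end{equation}
The function $h_r$ is monotone on $[0,1/2]$ and on $[1/2,1]$, with extreme values
$\pm\log\frac{1+r}{1-r}$. Also $F_r(1)=0$ and
$\int_0^1|F_r'|^2=2r^2/(1-r^2)$. As $r\le1/2$, it follows that
\begin{equation}\label{eq:var}
 |h_r(1)|+\int_0^1|h_r'|=5\log\frac{1+r}{1-r}\le11r,\qquad
 |F_r(1)|+\int_0^1|F_r'|\le2r .
\end{equation}

The next lemma computes the final distance between two chains in two ways. If
both chains have small discrepancy, then by \eqref{eq:chord} and \eqref{eq:mean}
they have to approach each other. On the other hand, their total displacements
are then almost equal, so their distance cannot change much.

\begin{lemma}\label{lem:two}
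Let $0<r\le1/2$ and $w\ge r^{-2}$. Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be
points of $[0,1)$, and assume that both sequences satisfy \eqref{eq:count}. Let
$\Delta_0\in\R$ and $\Delta_i=\Delta_{i-1}+F_r(b_i)-F_r(a_i)$. If
$b_i-a_i\equiv\Delta_{i-1}\pmod1$ for $1\le i\le m$, then
\[
 E\ge\frac{|\sin\pi\Delta_0|}{30\,r}.
\]
\end{lemma}

\begin{proof}
Put $\delta=|\sin\pi\Delta_0|$ and suppose that $rE<\delta/30$. In particular
$\delta>0$. We have $\Delta_i\equiv T_r(b_i)-T_r(a_i)\pmod 1$. Hence
\eqref{eq:chord}, followed by \eqref{eq:koksma}, \eqref{eq:mean} and
\eqref{eq:var}, gives
\[
 |\sin\pi\Delta_m|
 =\delta\exp\Bigl(\frac12\sum_{i=1}^m\bigl(h_r(a_i)+h_r(b_i)\bigr)\Bigr)
 \le\delta e^{-wr^2+11rE}\le\delta e^{-19/30}<0.54\,\delta .
\]
Applying \eqref{eq:koksma} to $F_r$ and both sequences gives
$|\Delta_m-\Delta_0|\le4rE$. Therefore
\[
 |\sin\pi\Delta_m|\ge\delta-4\pi rE\ge(1-4\pi/30)\,\delta>0.58\,\delta,
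\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:moebius}
Let $0<r\le1/2$ and $\varphi_r(x;u)=T_r(x)+u\bmod1$. Then $\varphi_r$ is an
update function for direct simulation of $\lambda$. For all $x,y\in[0,1)$ and
$n\ge r^{-2}$ we have
\[
 D_n(\varphi_r,\{x\})=\frac1{2n}\qquad\text{and}\qquad
 D_n(\varphi_r,\{x,y\})\ge\frac{|\sin\pi(x-y)|}{90\,rn}.
\]
For $n\ge4$ and $r=n^{-1/2}$ the lower bound equals
$|\sin\pi(x-y)|/(90\sqrt n)$.
\end{theorem}

\begin{proof}
The map $\varphi_r(x;\cdot)$ is a rotation, so it preserves $\lambda$ and is
onto. This proves everything except the lower bound. Fix a driver sequence, let
$(a_i)$ and $(b_i)$ be the chains started at $x$ and $y$, and let $D$ be the
larger of their discrepancies. The driver sequence cancels in the differences
$b_i-a_i$. Thus Lemma~\ref{lem:two} applies with $m=w=n$, $E=nD$ and
$\Delta_0=T_r(y)-T_r(x)$. Since $T_r'\ge(1-r)/(1+r)\ge1/3$, \eqref{eq:chord}
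gives $|\sin\pi\Delta_0|\ge|\sin\pi(x-y)|/3$.
\end{proof}

For direct simulation the pull-back discrepancy of \cite{DRZ} coincides with the
star-discrepancy of the chain, see \cite[Theorem~1]{DRZ}. So a driver sequence
whose pull-back discrepancy is of order $n^{-1}$ at one starting point can be
forced to have order at least $n^{-1/2}$ at every starting point which is not
close to it.

\begin{remark}
The same bound holds for the spherical cap discrepancy on each fixed sphere
$\mathbb S^d$. Let $H(x)$ be the normalized area of the cap
$\{y\in\mathbb S^d:y_{d+1}>x_{d+1}\}$. Let $\psi\colon[0,1]^s\to\mathbb S^d$
generate the uniform distribution and satisfy $H(\psi(v))=v_1$. Put
$\varphi(x;v)=\psi(\varphi_r(H(x);v_1),v_2,\dots,v_s)$. The values $H(x_i)$ then
form the chain of Theorem~\ref{thm:moebius}, and the sets $\{H<t\}$ are caps.
Hence the lower bound holds with $H(x)-H(y)$ in place of $x-y$.
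\end{remark}

\subsection{An update function which does not depend on $n$}

For fixed $r$ the lower bound of Theorem~\ref{thm:moebius} is only of order
$n^{-1}$. We now run infinitely many values of $r$ within one chain.

\begin{theorem}\label{thm:fixed}
In each of the following statements, $\varphi$ is an update function for direct
simulation of $\lambda$ on $[0,1)$ with $D_n(\varphi,\{x\})=1/(2n)$ for all $x$
and $n$.
\begin{enumerate}[(i)]
\item There is a $\varphi$ such that, for almost every $(x,y)\in[0,1)^2$,
\[
 D_n(\varphi,\{x,y\})\ge\frac1{\sqrt n\,\log n}
 \qquad\text{for all sufficiently large }n .
\]
\item For every positive sequence $\omega_n\to\infty$ there is a $\varphi$ such
that, for almost every $(x,y)\in[0,1)^2$,
\[
 D_n(\varphi,\{x,y\})\ge\frac1{\omega_n\sqrt n}
 \qquad\text{for infinitely many }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_j$, $j\in\NN$, be probabilities proportional to $j^{-3/2}$. Let
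$r_j\in(0,1/2]$ be numbers to be chosen later, and put
$q_j=\lceil r_j^{-3}\rceil$. Equip $\Omega=\NN\times[0,1)^{\NN}$ with the product
$\mu$ of $(p_j)$ and $\lambda^{\NN}$. We call $j$ the mark of
$(j,\theta)\in\Omega$.

Divide $[0,1)$ into consecutive half-open intervals $I_j$ of length $p_j$. Divide
each $I_j$ into consecutive half-open intervals $I_{j,0},\dots,I_{j,q_j-1}$ of
equal length. Any two standard Borel spaces with atomless probability measures
are related by a measure preserving Borel isomorphism \cite[Theorem~17.41]{Ke}.
We apply this to the sets $\{(j,\theta):\lfloor q_j\theta_j\rfloor=l\}$ and
$I_{j,l}$, which both have measure $p_j/q_j$. This yields a measure preserving
Borel isomorphism $\iota\colon\Omega\to[0,1)$ which maps the first set onto the
second for all $j$ and $l$. Define
\[
 \varphi\bigl(\iota(j,\theta);\iota(j',v)\bigr)=\iota(j',\theta'),\qquad
 \theta'_l=\theta_l+1_{l=j}\,F_{r_j}(\theta_j)+v_l\bmod1\quad(l\in\NN),
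\]
and $\varphi(x;1)=\varphi(x;0)$. For fixed $(j,\theta)$ the map
$(j',v)\mapsto(j',\theta')$ is a bijection of $\Omega$ which preserves $\mu$.
Hence $\varphi$ is an update function for direct simulation, and
$D_n(\varphi,\{x\})=1/(2n)$.

Let $x=\iota(j_x,\theta)$, $y=\iota(j_y,\eta)$ and
$\delta_j=|\sin\pi(\eta_j-\theta_j)|$. Fix $j>\max\{j_x,j_y\}$ and a driver
sequence of length $n$, and let $D$ be the larger of the two discrepancies. At
each time $1,\dots,n$ both chains have the same mark. The difference of their
$j$th coordinates changes only when they leave a state with mark $j$. Let
$a_1,\dots,a_m$ and $b_1,\dots,b_m$ be these coordinates at the times with mark
$j$. They satisfy the congruences of Lemma~\ref{lem:two} with $r=r_j$ and
$\Delta_0=\eta_j-\theta_j$.

If $q_jt$ is an integer, then $\#\{i:a_i<t\}$ counts the visits of the first
chain to an interval of length $p_jt$, so it differs from $np_jt$ by at most
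$2nD$. The same holds for $(b_i)$. By monotonicity in $t$, both sequences satisfy
\eqref{eq:count} with $w=np_j$ and $E=2nD+np_j/q_j$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:scale}
 2nD_n(\varphi,\{x,y\})\ge\frac{\delta_j}{30\,r_j}-np_jr_j^3
 \qquad\text{whenever }np_jr_j^2\ge1 .
\end{equation}
If $(x,y)$ is uniformly distributed, then the $\delta_j$ are independent and
$\PP(\delta_j\le t)=\frac2\pi\arcsin t\le t$.

(i) Take $r_j=2^{-j}$. By the Borel--Cantelli lemma, almost surely
$\max_{J-5\le j\le J}\delta_j\ge J^{-1/5}$ for all large $J$. For large $n$ let
$J=J(n)$ be the largest integer with $np_J4^{-J}\ge1$. Then $J\to\infty$ and
$J\le\log n$, and maximality gives $np_J4^{-J}\le12$. For $J-5\le j\le J$ the
condition in \eqref{eq:scale} holds, $np_jr_j^3\to0$, and
$1/r_j\ge2^{-5}\sqrt{np_J/12}$. Thus there is a constant $c>0$ such that almost
surely, for all large $n$,
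\[
 D_n(\varphi,\{x,y\})\ge c\,n^{-1/2}J^{-3/4-1/5}
 \ge c\,n^{-1/2}(\log n)^{-19/20}.
\]

(ii) Choose $n_1<n_2<\dots$ with $n_jp_j\ge4j$ and $\omega_{n_j}\sqrt{p_j}\ge j$,
and take $r_j=(n_jp_j)^{-1/2}$. Almost surely $\delta_j\ge1/2$ for infinitely
many $j$. For all large $j$ of this kind, \eqref{eq:scale} gives
$D_{n_j}(\varphi,\{x,y\})\ge\frac1{200}\sqrt{p_j/n_j}
\ge1/(\omega_{n_j}\sqrt{n_j})$.
\end{proof}

\section{On the best common driver sequence}\label{sec:main}

We return to general chains in $\R^d$ and determine how the worst case depends on
the dimension, the mixing time and the number of starting points.

\subsection{Random driver sequences}

We first pass from the mixing time to a minorization condition.

\begin{lemma}\label{lem:doeblin}
If $K$ has mixing time at most $\tau$, then there is a probability measure $\nu$
with $K^{2\tau}(x,\cdot)\ge\nu/2$ for all $x\in G$.
\end{lemma}

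\begin{proof}
Let $\kappa(x,\cdot)$ be the minimum of $1$ and the $\pi$-density of the
absolutely continuous part of $K^\tau(x,\cdot)$. The Borel $\sigma$-algebra is
countably generated, so $\kappa$ can be chosen jointly measurable. For every $x$
we have $\int\kappa(x,z)\pi(\rd z)=1-\|K^\tau(x,\cdot)-\pi\|_{\rm tv}\ge3/4$.
Since $ab\ge a+b-1$ for $a,b\in[0,1]$,
\[
 \int_G\kappa(x,z)\kappa(z,y)\,\pi(\rd z)\ge
 \max\Bigl\{0,\int_G\kappa(z,y)\,\pi(\rd z)-\frac14\Bigr\}=:f(y).
\]
Thus $K^{2\tau}(x,\rd y)\ge f(y)\pi(\rd y)$, and $\int f\,\rd\pi\ge1/2$ by
Fubini's theorem.
\end{proof}

The next estimate is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:emp}
Let $Q$ be a transition kernel on $G\subseteq\R^d$ with stationary distribution
$\pi$. Assume that there is a probability measure $\nu$ with
$Q(x,\cdot)\ge\nu/2$ for all $x$. Let $Y_1,\dots,Y_m$ be a Markov chain with
kernel $Q$ and any initial distribution, and let $W=mD^*_\pi(Y_1,\dots,Y_m)$.
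Then, with an absolute constant $C_1$,
\[
 \EE W\le C_1\sqrt{dm}\qquad\text{and}\qquad
 \EE e^{t(W-\EE W)}\le e^{mt^2/2}\quad\text{for all }t>0 .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $K$ be a
transition kernel on $G\subseteq\R^d$ with mixing time at most $\tau$, let
$\varphi$ be an update function for $K$, and let $S\subseteq G$ have at most $k$
elements. If $\mathcal U_n$ is uniformly distributed in $[0,1]^{ns}$, then
\[
 D_n(\varphi,S)\le\EE\max_{x\in S}D^*_\pi\bigl(P_n(x;\mathcal U_n)\bigr)
 \le C\sqrt{\frac{\tau\,(d+\log k)}n}.
\]
\end{theorem}

\begin{proof}
The discrepancy is at most $1$, so we may assume $n\ge2\tau$. Split
$\{1,\dots,n\}$ into residue classes modulo $2\tau$, and consider one class. It
has $m\le n/\tau$ elements. Along this class the chain started at $x$ is a Markov
chain with kernel $K^{2\tau}$. By Lemma~\ref{lem:doeblin},
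Proposition~\ref{prop:emp} applies to it. Let $W_x$ be the corresponding random
variable. Jensen's inequality gives, for all $t>0$,
\[
 \EE\max_{x\in S}(W_x-\EE W_x)
 \le\frac1t\log\sum_{x\in S}\EE e^{t(W_x-\EE W_x)}
 \le\frac{\log k}t+\frac{mt}2 .
\]
Hence $\EE\max_xW_x\le(C_1\sqrt d+\sqrt{2\log k})\sqrt{n/\tau}$. We sum over the
$2\tau$ classes and divide by $n$.
\end{proof}

\subsection{Optimality of random driver sequences}

We now show that Theorem~\ref{thm:upper} is sharp in all its parameters whenever
$k\ge2$.

\begin{theorem}\label{thm:lower}
Let $d,\tau,N\in\NN$. There are a transition kernel $K$ on $[0,1)^d$, with
stationary distribution $\lambda$ and mixing time at most $\tau$, and a piecewise
affine update function $\varphi$ for $K$, with the following property. For every
$k\ge2$ there is a set $S$ of at most $k$ starting points such that
\[
 D_n(\varphi,S)\ge2^{-17}\min\left\{1,\sqrt{\frac{\tau\,(d+\log k)}n}\right\}
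 \qquad\text{for all }n\le N .
\]
For $\tau=1$ one can take $K(x,\cdot)=\lambda$, with $\varphi(x;\cdot)$ mapping
onto $[0,1)^d$ for every $x$.
\end{theorem}

The idea is to let the state carry an element of a finite group. Each chain
quickly forgets its own element, but the quotient of the elements of two chains
is not randomized. This quotient stores the strategy of an opponent, who observes
the past of the first chain and uses it to steer the second. We describe the
construction and state three lemmas before proving the theorem.

Put $L=\max\{1,\lfloor\tau/5\rfloor\}$ and $q=2N$, and note that $L\ge\tau/10$.
Let $\Sigma$ be the partition of $[0,1)^d$ into half-open cubes of side length
$1/(8dq)$, which we call \emph{cells}. The \emph{top interval}
$[1-\frac1{2d},1)$ consists of $4q$ grid intervals, which we number
$0,\dots,4q-1$ from left to right. Let $C_j$ be the set of points whose $j$th
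coordinate, and no other, lies in the top interval. Then
\begin{equation}\label{eq:vol}
 \frac1{4d}\le\lambda(C_j)=\frac1{2d}\Bigl(1-\frac1{2d}\Bigr)^{d-1}\le\frac1{2d}.
\end{equation}
A cell contained in $C_j$ has \emph{type} $j$, and its \emph{level} is the number
of its $j$th side. It is \emph{low} if its level is smaller than $q$. All
remaining cells have type $0$. The holding time $L(a)$ of a cell $a$ is $1$ if
$a$ has type $0$, and $L$ otherwise.

Let $\Gamma$ be the set of all maps $g\colon\Sigma^N\to\Sigma^N$ of the form
\begin{equation}\label{eq:causal}
 g(a_1,\dots,a_N)=\bigl(\sigma_\emptyset(a_1),\,\sigma_{a_1}(a_2),\,\dots,\,
 \sigma_{a_1\dots a_{N-1}}(a_N)\bigr),
\end{equation}
where each $\sigma_w$ is a permutation of $\Sigma$ which preserves types. This is
a finite group under composition, with identity $e$. It is a group of
automorphisms of a rooted tree, as in Owen's scrambling \cite{Ow}. For
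$v\in\Sigma$ write $g(v)=\sigma_\emptyset(v)$. Let $g|_v\in\Gamma$ be the element
whose permutation at a word $w$ is $\sigma_{vw}$ if $w$ has length at most $N-2$,
and the identity if $w$ has length $N-1$. Composing two maps of the form
\eqref{eq:causal} gives the familiar rules
\begin{equation}\label{eq:wreath}
 (gh)(v)=g(h(v)),\qquad (gh)|_v=g|_{h(v)}\,h|_v .
\end{equation}

Cut each cell $a$ into $L(a)|\Gamma|$ congruent half-open boxes, labelled
$(a,c,g)$ with $1\le c\le L(a)$ and $g\in\Gamma$. We define $\varphi$ with
$s=d+1$. The first coordinate of $u$ selects, by inversion, a pair
$(v,h)\in\Sigma\times\Gamma$ with probability proportional to $1/L(v)$. If $x$
lies in the box $(a,c,g)$, then $\varphi(x;u)$ lies in the box
\begin{equation}\label{eq:update}
 \begin{cases}
 (a,\,c+1,\,g)&\text{if }c<L(a),\\
 (g(v),\,1,\,g|_v\,h)&\text{if }c=L(a).
 \end{cases}
\end{equation}
Its position is obtained by mapping the other $d$ coordinates of $u$, taken
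modulo $1$, affinely onto this box. In the second case of \eqref{eq:update} we
say that the chain \emph{draws} the cell $g(v)$. Let $K$ be the kernel of
$\varphi$.

\begin{lemma}\label{lem:mix}
The kernel $K$ has stationary distribution $\lambda$ and mixing time at most
$\tau$. If $L=1$, then $K(x,\cdot)=\lambda$ and $\varphi(x;\cdot)$ is onto for
every $x$.
\end{lemma}

\begin{proof}
The boxes with $c=L(a)$ have total volume $V=\sum_a1/(L(a)|\Sigma|)$. For each
$g$, the map $(v,h)\mapsto(g(v),g|_vh)$ is a bijection of $\Sigma\times\Gamma$
which preserves holding times. So a draw leads to the box $(a',1,g')$ with
probability $1/(VL(a')|\Sigma||\Gamma|)$, whatever the current state is. Under
$\lambda$ this box therefore receives a mass equal to its volume. A box
$(a,c+1,g)$ receives the mass of $(a,c,g)$, which has the same volume. Hence
$\lambda$ is stationary. If $L=1$, then $V=1$ and every step is a draw, which
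proves the claims in this case.

Let $L\ge2$. By \eqref{eq:vol}, a draw has nonzero type with probability at most
$1/L$. From any starting point the first draw takes place within $L$ steps. With
probability at least $(1-1/L)^L\ge1/4$, all draws in the first $L$ steps have
type $0$. Given this event, step $L$ is a draw and $X_L$ has the uniform
distribution $\nu_0$ on the union of the cells of type $0$. So
$K^L(x,\cdot)\ge\nu_0/4$ for all $x$. It follows that
$\|K^{5L}(x,\cdot)-\lambda\|_{\rm tv}\le(3/4)^5<1/4$, and $5L\le\tau$.
\end{proof}

Fix a cell $a_0$ of type $0$. For $\gamma\in\Gamma$ let $x^\gamma$ be any point
of the box $(a_0,1,\gamma)$.

\begin{lemma}\label{lem:store}
Let $\gamma\in\Gamma$ be given by the permutations $\sigma_w$. Run the chains
from $x^e$ and $x^\gamma$ with a common driver sequence of length $n\le N$. Then
they draw at the same times. If the first chain draws $a_1,a_2,\dots$, then the
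$i$th cell drawn by the second chain is $\sigma_{a_1\dots a_{i-1}}(a_i)$.
\end{lemma}

\begin{proof}
Put $\gamma_0=\gamma$ and $\gamma_i=\gamma_{i-1}|_{a_i}$, so that
$\gamma_{i-1}(a)=\sigma_{a_1\dots a_{i-1}}(a)$ for $a\in\Sigma$ and $i\le N$.
Assume that both chains make their $i$th draw at the same step, and that before
it their group labels are $g$ and $\gamma_{i-1}g$. This holds for $i=1$. Let
$(v,h)$ be the pair selected at this step. The first chain draws $a_i=g(v)$, and
its new group label is $g'=g|_vh$. By \eqref{eq:wreath}, the second chain draws
$\gamma_{i-1}(a_i)$, and its new group label is
$(\gamma_{i-1}g)|_vh=\gamma_ig'$. The two cells have the same holding time, so
the assumption holds for $i+1$.
\end{proof}

The strategy which we store is given by the following lemma. It is proved in
Appendix~\ref{app:game}.

\begin{lemma}[A balancing game]\label{lem:game}
To each finite sequence $\ell_1,\dots,\ell_{i-1}$ in $\{0,\dots,4q-1\}$ one can
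assign a permutation of $\{0,\dots,4q-1\}$ such that the following holds. Take
any sequence $(\ell_i)$ of at most $N$ levels, and let $\ell_i'$ be the image of
$\ell_i$ under the permutation assigned to $\ell_1,\dots,\ell_{i-1}$. Put
\begin{equation}\label{eq:BY}
 R(t)=\#\{i:\ell_i'<t\}-\#\{i:\ell_i<t\},\qquad
 B=-R(q),\qquad Y=2R(q)-\frac1q\sum_{t=1}^{4q-1}R(t).
\end{equation}
Then $|B|+2|Y|\ge\frac12\sqrt\Lambda$, where $\Lambda=\#\{i:\ell_i<q\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:mix}, only the lower bound remains to be shown.

\emph{Step 1: the starting points.}
Let $m=\max\{d,\lfloor\log_2k\rfloor\}$, so that $d+\log k\le3m$. We play $m$
copies of the game of Lemma~\ref{lem:game}. In a sequence of cells, each cell of
nonzero type is assigned to one game, and its level is the next input of that
game. The assignment depends on the value of $m$.
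\begin{enumerate}[(a)]
\item If $m=d$, a cell of type $j$ is assigned to game $j$.
\item If $m>d$, a cell is assigned to game $1+(l\bmod m)$, where $l$ is the
number of low cells before it.
\end{enumerate}
For $I\subseteq\{1,\dots,m\}$ let $\gamma_I$ act on sequences of cells as
follows. If a cell is assigned to a game in $I$, its level $\ell$ is replaced by
the response $\ell'$ of that game, and its other sides are kept. All other cells
are unchanged. The game to which a cell is assigned depends only on its type and
on the preceding cells. Hence $\gamma_I\in\Gamma$, and $\gamma_\emptyset=e$.

In case (a) let $S$ consist of the points $x^{\gamma_I}$ with $I=\emptyset$ and
$I=\{1,\dots,d\}$. In case (b) let $S$ consist of all points $x^{\gamma_I}$. In
both cases $|S|\le k$. Fix a driver sequence of length $n\le N$, and let $D$ be
the largest discrepancy of a chain started in $S$. We may assume that
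$D\le2^{-17}$.

\emph{Step 2: removing an incomplete draw.}
The holding time of the last draw may extend beyond step $n$. In that case let
$L'$ be the number of points which this draw contributes, and otherwise let
$L'=0$. These points lie in one slab of width $1/(8dq)\le1/(16n)$, and the slab
is a difference of two anchored boxes. So $L'\le2nD+1/16$. Since $L'$ is an
integer, $L'\le3nD$. From now on we count only complete draws. Let $Z_I(A)$ be
the number of points in $A$ which they contribute to the chain started at
$x^{\gamma_I}\in S$. Then
\begin{equation}\label{eq:E}
 |Z_I(A)-n\lambda(A)|\le E:=4nD\qquad\text{for all }A\in\mathscr A .
\end{equation}
Let $R_j,B_j,Y_j,\Lambda_j$ be the quantities of Lemma~\ref{lem:game} for game
$j$, when the games are fed with the complete draws of the chain started at
$x^e$.

\emph{Step 3: the contributions of the games add up.}
For $\mathbf t\in\{0,\dots,4q\}^d$ consider the anchored box
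\[
 A(\mathbf t)=\prod_{j=1}^d\Bigl[0,\,1-\frac1{2d}+\frac{t_j}{8dq}\Bigr).
\]
It is a union of cells. A cell of type $j\ge1$ lies in it if and only if its
level is smaller than $t_j$. By Lemma~\ref{lem:store} we have
\begin{align*}
 Z_{\{1,\dots,d\}}(A(\mathbf t))-Z_\emptyset(A(\mathbf t))
 &=L\sum_{j=1}^dR_j(t_j)&&\text{in case (a)},\\
 Z_I(A(t,\dots,t))-Z_\emptyset(A(t,\dots,t))
 &=L\sum_{j\in I}R_j(t)&&\text{in case (b)}.
\end{align*}
In case (a) take $t_j=t$ for $j\in I$ and $t_j=0$ otherwise, and note that
$R_j(0)=0$. In both cases \eqref{eq:E} then gives $|\sum_{j\in I}R_j(t)|\le2E/L$
for all $I$ and $t$. By \eqref{eq:BY},
\[
 \Bigl|\sum_{j\in I}B_j\Bigr|\le\frac{2E}L,\qquad
 \Bigl|\sum_{j\in I}Y_j\Bigr|\le\frac{12E}L\qquad\text{for all }I .
\]
Separating positive and negative terms gives $\sum_j(|B_j|+2|Y_j|)\le52E/L$.
Lemma~\ref{lem:game} now yields
\begin{equation}\label{eq:sum}
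 L\sum_{j=1}^m\sqrt{\Lambda_j}\le104E=416\,nD .
\end{equation}

\emph{Step 4: the driver sequence cannot avoid low cells.}
Let $J\subseteq\{1,\dots,d\}$ with $|J|\ge d/2$, and let $H_J$ be the union of
the low cells with type in $J$. By \eqref{eq:vol}, $\lambda(H_J)\ge1/32$. Put
$p=1/128$ and choose $\mathbf t$ at random. For $j\in J$ let $t_j=q$ with
probability $p$, independently, and let all other entries be $0$. A point with at
least two coordinates in the top interval lies in $A(\mathbf t)$ with probability
at most $p^2$. Hence, for every $x\in[0,1)^d$,
\[
 p\,1_{x\in H_J}\le\PP\bigl(x\in A(\mathbf t)\setminus A(\mathbf0)\bigr)
 \le p\,1_{x\in H_J}+p^2 .
\]
By \eqref{eq:E} we have
$Z_\emptyset(A(\mathbf t)\setminus A(\mathbf0))
\ge n\lambda(A(\mathbf t)\setminus A(\mathbf0))-2E$. Taking expectations gives
$pZ_\emptyset(H_J)+p^2n\ge pn/32-2E$. Since $D\le2^{-17}$,
\begin{equation}\label{eq:low}
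 Z_\emptyset(H_J)\ge\frac n{32}-\frac n{128}-1024\,nD\ge\frac n{64}.
\end{equation}

\emph{Step 5: conclusion.}
In case (a) we have $Z_\emptyset(H_J)=L\sum_{j\in J}\Lambda_j$. By
\eqref{eq:low}, fewer than $d/2$ indices satisfy $\Lambda_j<n/(64Ld)$. So the
left-hand side of \eqref{eq:sum} is at least $\sqrt{nLm}/16$.

In case (b), \eqref{eq:low} with $J=\{1,\dots,d\}$ shows that
$\Lambda=\sum_j\Lambda_j\ge n/(64L)$. The low cells are assigned to the games
cyclically, so $\Lambda_j\le\lceil\Lambda/m\rceil\le\max\{1,2\Lambda/m\}$. Hence
$\sum_j\sqrt{\Lambda_j}\ge\min\{\Lambda,\sqrt{\Lambda m/2}\}$, and the left-hand
side of \eqref{eq:sum} is at least $\min\{n/64,\sqrt{nLm}/16\}$.

Finally, $Lm\ge\tau(d+\log k)/30$. In both cases we obtain
\[
 D\ge\frac1{416}\min\left\{\frac1{64},\frac1{16}\sqrt{\frac{Lm}n}\right\}
 \ge2^{-17}\min\left\{1,\sqrt{\frac{\tau\,(d+\log k)}n}\right\}.\qedhere
\]
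\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, the latter with $N=n$, answer the
question from the introduction.

\begin{corollary}\label{cor:minimax}
There are absolute constants $c,C>0$ such that, for all $n,d,\tau\in\NN$ and all
$k\ge2$,
\[
 c\,\min\left\{1,\sqrt{\frac{\tau(d+\log k)}n}\right\}
 \le\sup_{K,\varphi,S}D_n(\varphi,S)
 \le C\,\min\left\{1,\sqrt{\frac{\tau(d+\log k)}n}\right\}.
\]
The supremum is over all kernels $K$ on Borel subsets of $\R^d$ with mixing time
at most $\tau$, all update functions $\varphi$ for $K$, and all sets $S$ of at
most $k$ starting points.
\end{corollary}

Thus, for $\varepsilon<2^{-17}$, the number of steps needed to guarantee
discrepancy $\varepsilon$ has the exact order $\tau(d+\log k)\varepsilon^{-2}$.
Taking $k\ge e^n$ shows that the mixing time yields no bound tending to zero for
driver sequences which are to serve all starting points.

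\begin{remark}
Fix $M\ge2$ and take the supremum over the kernels which are uniformly ergodic
with $(\alpha,M)$ instead. Then Corollary~\ref{cor:minimax} holds with
$1/(1-\alpha)$ in place of $\tau$, and with $C$ depending only on $M$. This
follows from Remark~\ref{rem:alpha}. For the lower bound use direct simulation if
$\alpha<1/2$, and otherwise take
$\tau=\lfloor\log2/\log(1/\alpha)\rfloor\ge1/(4(1-\alpha))$.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:emp}}\label{app:upper}

Anchored boxes in $\R^d$ have Vapnik--\v Cervonenkis dimension $d$. Hence there
is an absolute constant $C_0$ such that, for independent random points
$V_1,\dots,V_l$ with a common distribution $\mu$,
\begin{equation}\label{eq:vc}
 \EE\sup_{A\in\mathscr A}\Bigl|\sum_{i=1}^l\bigl(1_{V_i\in A}-\mu(A)\bigr)\Bigr|
 \le C_0\sqrt{dl},
\end{equation}
see \cite[Theorem~8.3.23]{Ve}. We reduce to this case by the splitting technique
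\cite{Nu}, and we group the states by the time since the last regeneration. The
same grouping is used in \cite{Je}.

Let $R=2Q-\nu$, which is a transition kernel, and let $\nu_l=\nu R^l$. Iterating
$\pi=\nu/2+\pi R/2$ gives $\pi=\sum_{l\ge0}2^{-l-1}\nu_l$. We realize the chain
with independent fair coins $\xi_2,\dots,\xi_m$. The state $Y_i$ is drawn from
$\nu$ if $\xi_i=1$, and from $R(Y_{i-1},\cdot)$ if $\xi_i=0$.

Let $I_l$ be the set of $i\in\{l+2,\dots,m\}$ with
$(\xi_{i-l},\dots,\xi_i)=(1,0,\dots,0)$, and put $m_l=|I_l|$. Let $m_*$ be the
number of indices in $\{1,\dots,m\}$ which lie in no $I_l$. Then
\[
 W\le m_*+\sum_{l\ge0}\sup_{A\in\mathscr A}
 \Bigl|\sum_{i\in I_l}\bigl(1_{Y_i\in A}-\nu_l(A)\bigr)\Bigr|
 +\sum_{l\ge0}\bigl|m_l-m2^{-l-1}\bigr|.
\]
We have $\EE m_*\le2$ and $0\le m2^{-l-1}-\EE m_l\le(l+1)2^{-l-1}$. For
$i\ne i'$ the events $\{i\in I_l\}$ and $\{i'\in I_l\}$ are disjoint or
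independent, so the variance of $m_l$ is at most $\EE m_l$. Given the coins, the
states $Y_i$ with $i\in I_l$ are independent and have distribution $\nu_l$. By
\eqref{eq:vc} and Jensen's inequality,
\[
 \EE W\le2+\sum_{l\ge0}\Bigl((C_0\sqrt d+1)\sqrt{m2^{-l-1}}+(l+1)2^{-l-1}\Bigr)
 \le C_1\sqrt{dm}.
\]

For the second claim, note that changing one of the $Y_i$ changes $W$ by at most
$1$. Two copies of the chain which differ at time $i$ can be coupled to agree
from the next coin equal to $1$ onwards. The expected number of times $i'\ge i$
at which they differ is then at most $2$. So, for fixed $Y_1,\dots,Y_{i-1}$, the
value of $\EE(W\mid Y_1,\dots,Y_i)$ lies in an interval of length $2$. By
Hoeffding's lemma, each of the $m$ increments of this martingale has conditional
moment generating function at most $e^{t^2/2}$. This proves the claim.\qed

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

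For an integer $b$ with $|b|\le q$, let $\sigma^b$ exchange $\ell$ and
$\ell+2q+b$ for every $0\le\ell<q$, and fix all other levels. Since
$q\le\ell+2q+b\le4q-1$, this is a permutation of $\{0,\dots,4q-1\}$. We only use
permutations of this form.

Put $f_1(\ell)=1_{\ell\ge q}$ and $f_2(\ell)=\ell/q-2f_1(\ell)$. Since
$\ell=\sum_{t=1}^{4q-1}1_{\ell\ge t}$, the quantities in \eqref{eq:BY} are
\[
 B=\sum_i\bigl(f_1(\ell_i')-f_1(\ell_i)\bigr),\qquad
 Y=\sum_i\bigl(f_2(\ell_i')-f_2(\ell_i)\bigr).
\]
We follow these sums as the levels arrive. Suppose that $\sigma^b$ is used for
the next level. If it fixes this level, then $(B,Y)$ does not change. Otherwise
$(B,Y)$ changes by $\xi\cdot(1,b/q)$ with $\xi\in\{-1,1\}$, and we call the step
a \emph{move}. Every level smaller than $q$ causes a move.

We measure progress by $\rho(B,Y)=|Y|+\sqrt{B^2+Y^2}$, which is the largest root
of
\begin{equation}\label{eq:root}
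 \rho^2=B^2+2\rho|Y|.
\end{equation}
It satisfies $|B|\le\rho\le|B|+2|Y|$, and it is $2$-Lipschitz in $Y$. Given the
current values $B$, $Y$ and $\rho$, choose $\epsilon\in\{-1,1\}$ with
$\epsilon Y=|Y|$. Put $\beta=-\epsilon B/\rho$, or $\beta=0$ if $\rho=0$. Then
$|\beta|\le1$ and $\rho\epsilon\beta=-B$. The strategy is to use $\sigma^b$,
where $b$ is an integer nearest to $q\beta$.

Consider a move. Let $B_*=B+\xi$, $Y_*=Y+\beta\xi$ and $\rho_*=\rho(B_*,Y_*)$ be
the new values without rounding. By \eqref{eq:root},
\[
 B_*^2+2\rho|Y_*|\ge(B+\xi)^2+2\rho\epsilon(Y+\beta\xi)
 =B^2+1+2\rho|Y|=\rho^2+1 .
\]
So the polynomial $z^2-2z|Y_*|-B_*^2$ is negative at $z=\rho$, and hence
$\rho_*\ge\rho$. It follows that $\rho_*^2=B_*^2+2\rho_*|Y_*|\ge\rho^2+1$. Since
$|b/q-\beta|\le1/(2q)$, the actual value after the move is at least
$\sqrt{\rho^2+1}-1/q$.

The function $z\mapsto\sqrt{z^2+1}$ is increasing and $1$-Lipschitz on
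$[0,\infty)$. By induction, $\rho\ge\sqrt j-j/q$ after $j$ moves. The total
number $j$ of moves satisfies $\Lambda\le j\le N=q/2$. At the end we therefore
have $|B|+2|Y|\ge\rho\ge\frac12\sqrt j\ge\frac12\sqrt\Lambda$.\qed

\end{document}
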